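# A universal law for the number of equilibria at the trivialization transition of non-reciprocal complex systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\gg1$ degrees of freedom that relax at a common rate and interact through a stationary isotropic Gaussian force, whose scalar and antisymmetric potentials have proportional covariances. The number of equilibria passes from one to exponentially many in a window of disorder strengths of width $N^{-1/2}$, where only its average was known. For every degree of reciprocity $0\le\tau<1$, we prove that in this window the number of equilibria converges in distribution, jointly with their rescaled mutual distances. The limit does not depend on the covariance function. Reciprocity enters only through a rescaling of the window and a Gaussian shift of the critical point, set by the divergence of the force, which all equilibria share. For $1/3\le\tau<1$ the limit law has a power-law tail with exponent $(1+\tau)/2\tau$. Its low fractional moments, far into the complex side of the window, reproduce the leading near-critical quenched complexity and variance recently predicted with replicas.

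---

As the couplings of a large random system are made stronger, its single equilibrium gives way to exponentially many. This topology trivialization transition is the nonlinear counterpart of May's instability [1, 2], and it also occurs in random landscapes and spin glasses [3–6]. As for any phase transition, one would like to know what the system looks like at the critical point, and how much of the answer depends on microscopic details. The available answers concern the average number of equilibria, which is what the Kac–Rice formula provides.

Lacroix-A-Chez-Toine, Le Doussal and Ros [7] recently found, with the replica method, that this average is misleading once the interactions are partly reciprocal. In their calculation the typical number is exponentially smaller than the average and depends on the covariance of the force. Near the transition the covariance drops out, but the reciprocity does not. They attribute the discrepancy to the divergence of the force, which they argue is largely common to the equilibria of a sample.

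Here we determine the limiting probability law of the set of equilibria at the transition, for any reciprocity short of the gradient case. The shared divergence turns out to be the only trace that reciprocity leaves. Conditionally on it, all these models have the same critical law.

## Fixed points and the critical window

We consider the model of [2, 7],
$$
\partial_tx=-\mu x+F(x),\qquad F_i=-\partial_iV+\frac1{\sqrt N}\sum_j\partial_j\mathcal A_{ij},\qquad x\in\mathbb R^N .
$$
The potential $V$ and the entries $\mathcal A_{ij}=-\mathcal A_{ji}$, $i<j$, are independent centred Gaussian fields, with covariances $\tau\Gamma(|x-y|^2)$ and $(1-\tau)\Gamma(|x-y|^2)$. The function $\Gamma$ is non-constant and independent of $N$. It is the Laplace transform of a finite positive measure with finite fourth moment. With $\gamma=4N\Gamma''(0)/\mu^2$, we assume throughout that
$$
0\le\tau<1\ \text{ is fixed},\qquad \sqrt N(\gamma-1)\to s\in\mathbb R. \tag{1}
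$$

Let $\mathcal Z$ be the set of equilibria and $\mathcal N$ their number. Each equilibrium carries the sign of $\det(\mu-\nabla F)$, and these signs add up to $1$. We measure lengths and the local divergence through
$$
\ell_N^2=\frac{\Gamma''(0)}{2|\Gamma'''(0)|}\sqrt{\frac{1+\tau}{(1-\tau)N}},\qquad
\zeta_N(x)=\sqrt{\frac N{1-\tau^2}}\Big[1+\tau-\frac1{\sqrt\gamma}\Big(1-\frac{\nabla\cdot F(x)}{N\mu}\Big)\Big]. \tag{2}
$$
The variable $\zeta_N(x)$ locates the right edge of the elliptic spectrum of the Jacobian at $x$, on the scale $N^{-1/2}$.

## Previous results

Fyodorov and Khoruzhenko [2] showed that $\mathbb E\mathcal N\to1$ for fixed $\gamma<1$ and that $\mathbb E\mathcal N$ grows exponentially for $\gamma>1$. They obtained the limit of $\mathbb E\mathcal N$ in the window (1) from the edge density of real eigenvalues of elliptic matrices [8]. Averages resolved by instability index were computed in [9], and averages in the critical windows of gradient models in [4, 5]. For pure spherical models, concentration around an exponentially large average was proved in [10, 11]. We know of no earlier limit law for $\mathcal N$ in the window (1).

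The annealed complexity of [2] and the replica predictions of [7], expanded at $\gamma=1$, read
$$
\ln\mathbb E\mathcal N\approx\frac{s^2}4,\qquad
\mathbb E\ln\mathcal N\approx\frac{1-\tau}{4(1+\tau)}s^2,\qquad
\operatorname{Var}\ln\mathcal N\approx\frac{\tau(1-\tau)}{(1+\tau)^2}s^2. \tag{3}
$$
Our starting point is that, for large $s$, all three are the statistics of $e^{\zeta^2}$ for one Gaussian variable,
$$
\zeta=\frac s2\sqrt{\frac{1-\tau}{1+\tau}}+\sqrt{\frac\tau{1+\tau}}\;g,\qquad g\ \text{standard Gaussian}. \tag{4}
$$
We denote its law by $\mathcal L_{\tau,s}$.

## The law of the number of fixed points

A *configuration* is a finite set of signed points in Hilbert space, taken up to isometry. Configurations converge when their cardinalities, signs and mutual distances do.

**Theorem 1.** *There is a family $(P_\zeta)_{\zeta\in\mathbb R}$ of probability laws on configurations, independent of $\Gamma$, $\tau$ and $s$, such that the following holds under* (1).

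*(a) The divergence is shared: $\max_{x,x'\in\mathcal Z}|\zeta_N(x)-\zeta_N(x')|\to0$ in probability.*

*(b) For $x\in\mathcal Z$, the pair $(\zeta_N(x),\ell_N^{-1}\mathcal Z)$ converges in law. In the limit the first entry is the variable $\zeta$ of* (4), *and the second has conditional law $P_\zeta$. In particular, if $\mathfrak N_\zeta$ is the number of points under $P_\zeta$,*
$$
\lim_{N\to\infty}\mathbb P(\mathcal N=k)=\int\mathbb P(\mathfrak N_\zeta=k)\,\mathcal L_{\tau,s}(d\zeta),\qquad k=1,3,5,\dots \tag{5}
$$

*(c) For an absolute constant $C$,*
$$
\mathbb E\mathfrak N_\zeta=M(\zeta):=\tfrac12\operatorname{erfc}(\zeta)+\tfrac1{\sqrt2}e^{\zeta^2}\operatorname{erfc}(-\sqrt2\zeta),\qquad
\mathbb E\mathfrak N_\zeta^2\le C(2+|\zeta|)^CM(\zeta)^2 .
$$

The function $M$ increases from $1$ to infinity, and $M(\zeta)\sim\sqrt2e^{\zeta^2}$ as $\zeta\to+\infty$. Its average over (4) is the crossover function of [2].

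Write $\mathcal N_\infty$ for a variable with the law (5).

**Corollary 2.**

*(a) Let $0<\tau<1$ and fix $s$. As $k\to\infty$,*
$$
\mathbb P(\mathcal N_\infty>k)\ge k^{-\frac{1+\tau}{2\tau}+o(1)},
$$
*with equality if $\tau\ge1/3$. The variance of $\mathcal N_\infty$ is finite for $\tau<1/3$ and infinite for $\tau>1/3$.*

*(b) Let $0\le\tau<1$, and let $n\in(0,2]$ satisfy $2n\tau<1+\tau$. As $s\to+\infty$,*
$$
\ln\mathbb E\,\mathcal N_\infty^n=\frac{n(1-\tau)\,s^2}{4(1+\tau-2n\tau)}+O(\ln s). \tag{6}
$$

### Divergence-free field $\tau=0$

For $\tau=0$ the variable (4) equals $s/2$, so $P_\zeta$ is the critical law of the divergence-free model at $s=2\zeta$. A partly reciprocal system therefore behaves as a divergence-free one with a sample-dependent critical point. At $\tau=0$ and $s=0$ the limiting number of equilibria has mean $(1+\sqrt2)/2$. Since it is an integer, it is random even without reciprocity.

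## Discussion

The loss of universality found in [7] does not reach the critical window. There the covariance only sets the unit of length, and the equilibria form a single cluster whose diameter is of order at most $N^{-1/4}$ correlation lengths.

The bias of the average by rare samples takes a simple form. A Gaussian variable enters the logarithm of the count quadratically, and this produces a power-law tail whose exponent tends to $1$ as $\tau\to1$.

Equation (6) holds for real $n$, with no analytic continuation. Its leading term at $n=1$ is the first expression in (3), and its first two derivatives at $n=0$ are the other two.

Several questions remain open:

- Because of its error term, (6) does not imply that $\ln\mathfrak N_\zeta/\zeta^2\to1$ in probability.
- For $0<\tau<1/3$, the matching upper bound on the tail needs moments beyond the second.
- We construct $P_\zeta$ as a limit of explicit finite systems, but have no closed form for its probabilities.
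- The gradient case $\tau=1$ has a different window [4] and is not covered.

## Materials and Methods

We describe the steps here. Complete proofs are in the Supplementary Information.

### The system seen from an equilibrium

We place the origin at an equilibrium and bound the density of the others by a two-point Kac–Rice computation. We then deform one covariance into another while keeping the first two derivatives of $F$ at the origin fixed. The nearby equilibria move very little, and they form a cluster of total sign $+1$. Since the total sign of all equilibria is also $1$, there is only one cluster. This gives the independence of $\Gamma$.

### A two-scale covariance

We are then free to choose a convenient field: a slightly subcritical linear part, plus a weak nonlinear part of very short range. The equilibria solve $y=BG(y)$, where $B$ is a rescaled resolvent of an elliptic matrix and $G$ is a Gaussian field. The solutions depend continuously on $B$ in Hilbert–Schmidt norm, uniformly in $N$.

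The matrix $B$ is nearly of finite rank, and its leading left and right singular vectors are asymptotically orthogonal. So $G$ is evaluated on one subspace and read in an orthogonal one, where its components are independent whatever $\tau$ is.

### Construction of the limit law

The singular values of $B$ converge to a random sequence $b_1\ge b_2\ge\dots>0$ in $\ell^2$, whose law $\Pi_\zeta$ is characterized as follows. Let $n$ be odd and let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^n$. Then $\Omega=(\sum_ib_i^2g_ig_i^T)^{-1}$, with eigenvalues $\omega_i$, has density proportional to
$$
e^{-\zeta\operatorname{tr}\Omega-\frac14\operatorname{tr}\Omega^2}\,\mathcal P_\zeta(\Omega),\qquad
\mathcal P_\zeta(\Omega)=\int dZ\,e^{\zeta\operatorname{tr}T-\frac14\operatorname{tr}T^2}\prod_{i=1}^n\det(\omega_i+T)^{1/2}, \tag{7}
$$
on positive definite matrices. Here $Z$ runs over complex antisymmetric matrices of size $n+1$, $T=ZZ^*$, and $dZ=\prod_{\alpha<\beta}d^2Z_{\alpha\beta}/\pi$.

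Now draw $b$ from $\Pi_{\zeta-L/2}$. Let $G_1,\dots,G_k$ be independent centred Gaussian fields on $\mathbb R^k$ with covariance $e^{-|x-y|^2/2}$. Then $P_\zeta$ is the limit, as $k\to\infty$ and then $L\to\infty$, of the law of the signed counting measure of the solutions of
$$
x_i=L\,b_i\,G_i(x/\sqrt L),\qquad i=1,\dots,k. \tag{8}
$$
These limits are taken in the metric defined in Section S1.

# Supplementary Information

Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm, $\langle\zeta\rangle=2+|\zeta|$ and $\zeta_\pm=\max(\pm\zeta,0)$. Constants may depend on $\tau$, and $N$ is large.

## S1 Setting and two identities

Put
$$
\beta=\frac{1-\tau}N,\qquad\tau_N=\frac{\tau-\beta}{1+\beta},\qquad\theta=\sqrt{\frac{1-\tau}{(1+\tau)N}} .
$$
Differentiate the covariances of $V$ and $\mathcal A$, and rescale lengths and forces. With $r=x-y$ and $d=|r|^2/2N$, this gives
$$
\mathbb EF_i(x)F_j(y)=\frac1{1+\beta}\int\frac{e^{-pd}}p\Big[(1-\beta-2\beta pd)\delta_{ij}-(\tau-\beta)\frac{p\,r_ir_j}N\Big]\sigma(dp). \tag{S1}
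$$
Here $\sigma$ is a probability measure with mean $1$ and finite second moment $\sigma_2$. It is the measure defining $\Gamma$, weighted by $p^2$, normalized and dilated. The field is almost surely $C^2$. In these units $\mu=1-(s+o(1))/(2\sqrt N)$ and $\ell_N=\theta^{-1/2}$.

The Jacobian $J=\nabla F$ at one point has covariance
$$
\mathbb EJ_{ij}J_{kl}=N^{-1}\big[\delta_{ik}\delta_{jl}+\tau_N(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})\big]. \tag{S2}
$$
This is symmetric in $j,l$, whereas $\partial^2\det A/\partial A_{ij}\partial A_{kl}$ is antisymmetric in $j,l$. Hence adding an independent Gaussian matrix with this symmetry preserves the expectation of every minor. In particular $\mathbb E\det(\mu-\sqrt aJ)=\mu^N$, and $\mathbb E|\det(\mu-\sqrt aJ)|$ is nondecreasing in $a$.

To each real $z$ we attach $\delta$, $\zeta$ and $E(z)$ by
$$
\delta=1+\tau-z=\zeta\sqrt{(1-\tau^2)/N},\qquad E(z)=\exp\big[N(z-1-\tfrac\tau2)-\tfrac{1+\tau}2\zeta^2\big].
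$$
Let $\zeta(x)$ be attached to $z=\mu-\operatorname{tr}J(x)/N$. When it is bounded, it differs from $\zeta_N(x)$ by $O(N^{-1/2})$.

**Linear parts.** We also let $\sigma$ depend on $N$ and have an atom of mass $a$ at $0$. This means that $F(x)=\sqrt aJ^\circ x+F^{\rm st}(x)$, where $J^\circ$ has the law (S2) and $F^{\rm st}$ is an independent stationary field given by (S1) restricted to $p>0$. Put $A^\circ=\mu-\sqrt aJ^\circ$ and define the finite measures
$$
\mathbb Q_\sigma=\mu^{-N}|\det A^\circ|\,\mathbb P,\qquad\mathbb M=\mu^{-N}|\det(\mu-J(0))|\,\mathbb P .
$$
For the original model, $a=0$ and $\mathbb Q_\sigma=\mathbb P$.

**Palm formula.** For measurable $\Phi\ge0$,
$$
\mathbb Q_\sigma\Big[\sum_{x\in\mathcal Z}\Phi\big(J^\circ,F(x+\cdot)-F(x)\big)\Big]=\mathbb M\big[\Phi(J^\circ,F-F(0))\big]. \tag{S3}
$$
To see this, fix $J^\circ$ and apply the area formula to $x\mapsto A^\circ x-F^{\rm st}(x)$ on a unit cube. By stationarity, changing the level from $0$ to $h$ amounts to translating the cube by $(A^\circ)^{-1}h$. Integration over $h$ then gives the factor $|\det A^\circ|$.

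By (S3), all equilibria are almost surely nondegenerate. Since $F^{\rm st}$ grows sublinearly, there are finitely many, and by degree theory their signs add up to $\operatorname{sgn}\det A^\circ$. Under $\mathbb M$, the symbol $\mathcal Z$ denotes the zero set of
$$
f(y)=\mu y-F(y)+F(0).
$$

**Homotopy inequality.** Let $f_\vartheta(y)$ be $C^2$ in $(\vartheta,y)$, with $\vartheta$ in a compact interval. Suppose the zeros at the two endpoints are nondegenerate, with signed counting measures $\nu$ and $\nu'$. Let $\varphi_\epsilon$ be a Gaussian approximate identity. The Piola identity gives
$$
\partial_\vartheta[\varphi_\epsilon(f)\det\nabla f]=\nabla\cdot[\varphi_\epsilon(f)\operatorname{adj}(\nabla f)\,\partial_\vartheta f].
$$
Hence, with the supremum over $1$-Lipschitz $\chi$ compactly supported in a set $U$,
$$
\sup_\chi|\nu(\chi)-\nu'(\chi)|\le\liminf_{\epsilon\to0}\int d\vartheta\int_U\varphi_\epsilon(f_\vartheta)\,\big|\operatorname{adj}(\nabla f_\vartheta)\,\partial_\vartheta f_\vartheta\big|\,dy. \tag{S4}
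$$

**The metric.** Identify configurations with signed measures on $\ell^2$. Let $\mathsf d(\nu,\nu')$ be the infimum, over surjective isometries applied to $\nu'$, of $\sup|\nu(\chi)-\nu'(\chi)|$, where $\chi$ is $1$-Lipschitz and $|\chi|\le1$. The completion $\mathbb S$ is a Polish space.

Let $\mathbb S_k$ consist of the configurations with at most $k$ points and mutual distances in $[1/k,k]$. It is compact. Testing with the tent functions $(\epsilon-|\cdot-y|)_+$ shows that, on $\mathbb S_k$, convergence for $\mathsf d$ is convergence of cardinalities, signs and distances.

## S2 Determinants and resolvents at the spectral edge

Let $N-N'\ge0$ be fixed, and let $X$ be the traceless part of an $N'\times N'$ principal block of $J$. Its law is orthogonally invariant, with
$$
N\,\mathbb EX_{ij}X_{kl}=\delta_{ik}\delta_{jl}+\tau_N\delta_{il}\delta_{jk}-\tfrac{1+\tau_N}{N'}\delta_{ij}\delta_{kl}.
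$$
Let $Y$ be an upper left corner, of fixed size $l$, of $\theta^{-1/2}[(z-X)^{-1}-1]$.

**Lemma 3.** *Fix $m\ge1$. Let $P$ be a fixed linear combination of products of $m$ minors of $Y$, the empty minor being $1$. Put*
$$
I_N(z)=(N\theta)^{-m(m-1)/2}E(z)^{-m}\,\mathbb E[\det(z-X)^mP].
$$

*(i) For all real $z$, $|I_N(z)|\le C\langle\zeta\rangle^Ce^{m\zeta^2}$. The last factor can be omitted when $-2N^{1/6}\le\zeta\le0$.*

*(ii) $I_N$ converges locally uniformly in $\zeta$. For $m=1$ and $P=1$ the limit is $c_1$. Let $m=n+1$ be even, $l=2n$, and $P=\det(\Omega^{1/2}-Y_{12})^m$, where $\Omega>0$ is diagonal and $Y_{12}$ is the upper right $n\times n$ block. Then the limit is $c_m\mathcal P_\zeta(\Omega)$. Here*
$$
c_m=(1-\tau)^{-m^2/2}\,e^{m(1-\tau^2)/2-m^2(1+\tau)/2}.
$$

*Proof.* We use the standard Grassmann duality for characteristic polynomials (see [12] and the references in [13]), with sources.

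*Duality.* Write the $m$ determinants as integrals over Grassmann vectors $\bar\psi_\alpha,\psi_\alpha$. Averaging over $X$ gives three quartic terms. Decoupling them leaves, at each of the $N'$ sites, the action
$$
\bar\psi^TW\psi+\tfrac12\bar\psi^TZ\bar\psi-\tfrac12\psi^T\bar Z\psi,\qquad W=z+i\sqrt\tau H+\Lambda/N .
$$
The $m\times m$ matrices $H$ (Hermitian) and $Z$ (complex antisymmetric) have density proportional to $e^{-N(\|H\|^2+\|Z\|^2)/2}$. The matrix $\Lambda=N\sqrt{\tau-\tau_N}\,H'+i\eta$ collects the $1/N$ corrections. Here $H'$ is an independent copy of $H$, and $\eta$ is an independent centred Gaussian scalar of variance $(1+\tau_N)N/N'$. Since $N(\tau-\tau_N)\to1-\tau^2$, the entries of $\Lambda$ have bounded variance, and $\mathbb Ee^{\operatorname{tr}\Lambda}$ tends to the exponential factor in $c_m$.

The one-site integral is a Pfaffian $\mathrm{Pf}$, with
$$
\mathrm{Pf}^2=\det\mathsf D,\qquad\mathsf D=\begin{pmatrix}W&Z\\\bar Z&W^T\end{pmatrix}.
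$$
Products of $m$ minors of $(z-X)^{-1}-1$ are, up to sign, the coefficients of $\exp(-\sum_\alpha\bar\chi_\alpha^T[(z-X)^{-1}-1]\chi_\alpha)$, with Grassmann sources on the first $l$ sites. At those sites $\mathrm{Pf}$ is replaced by $\mathrm{Pf}\,e^{\mathcal Q}$, where $\mathcal Q$ is the quadratic form in the sources defined by $\mathsf D^{-1}-1$. The coefficients of degree $2k$ of $\mathrm{Pf}\,e^{\mathcal Q}$ are polynomials in $\mathsf D$ that vanish to order $k$ at $\mathsf D=1$. Therefore
$$
\mathbb E[\det(z-X)^mP]=\mathbb E[\mathrm{Pf}^{\,N'-l}\tilde P],\qquad|\tilde P|\le C(1+N^{1/4}\|\mathsf D-1\|)^C,
$$
with $\tilde P$ a polynomial in $\mathsf D$.

*Bounds.* Shift $H\to H+i\sqrt\tau\,h$ with $h$ real. Put $w_0=z-\tau h$ and $q=w_0^2+(\tau\|H\|^2+\|Z\|^2)/m$. The arithmetic–geometric mean inequality for the singular values of $\mathsf D$ gives
$$
|\mathrm{Pf}|^{N'-l}\le Ce^{C\|\Lambda\|}\max(q,\tfrac14)^{mN/2}.
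$$
So the product of $\mathrm{Pf}^{N'-l}$ with the shifted, unnormalized Gaussian weight has modulus at most
$$
Ce^{C\|\Lambda\|}\,e^{-N(1-\tau)\|H\|^2/2}\exp\Big(\frac{Nm}2\big[\tau h^2+w_0^2-1-\iota(q)\big]\Big), \tag{S5}
$$
where $\iota(q)=q-1-\ln\max(q,\frac14)\ge c\min(|q-1|,|q-1|^2)$.

First take $h=w_0=z/(1+\tau)$. Then $\frac N2(\tau h^2+w_0^2-1)=\ln E+\zeta^2$. Also $e^{-Nm\iota(q)/2}\le Ce^{-\sqrt N(q-1)_+}$, which confines $Z$ to $\sqrt N\|Z\|^2\le C\langle\zeta\rangle$, with exponential tails. Integration gives the first bound in (i).

For $-2N^{1/6}\le\zeta\le0$ take $h=1+\delta/(1-\tau)$, so that $w_0=1-\delta/(1-\tau)\ge1$. By convexity, $\iota(q)\ge\iota(w_0^2)+\iota(1+q-w_0^2)$. Since $\frac N2(\tau h^2+\ln w_0^2)=\ln E+O(N|\delta|^3)$, the second bound follows.

*Limit.* Take $h=1$, so that $w=W-1=-\delta+i\sqrt\tau H+\Lambda/N$. By (S5) we may use dominated convergence on the scales $H\sim N^{-1/2}$ and $Z\sim N^{-1/4}$. With $T=ZZ^*$,
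$$
\ln\mathrm{Pf}=\operatorname{tr}\big[w-\tfrac12w^2+\tfrac12T-\tfrac14T^2-wT\big]+O(N^{-3/2}).
$$
The integral over $H$ gives $(1-\tau)^{-m^2/2}\exp[-\frac{N\tau}{2(1-\tau)}\operatorname{tr}(\delta-T)^2]$. Apart from $\operatorname{tr}\Lambda$, the total exponent becomes
$$
m\ln E+\frac{N\delta}{1-\tau}\operatorname{tr}T-\frac{N(1+\tau)}{4(1-\tau)}\operatorname{tr}T^2 .
$$
After the substitution $Z\to\sqrt\theta Z$ this is $m\ln E+\zeta\operatorname{tr}T-\frac14\operatorname{tr}T^2$.

In $\theta^{-1/2}(\mathsf D^{-1}-1)$ only the blocks $-Z$ and $-\bar Z$ survive in the limit. For the stated $P$, keep $\bar\chi$ on the first $n$ sites and $\chi$ on the next $n$, multiply by $e^{\bar\chi^T\Omega^{1/2}\chi}$, and integrate over the sources. The result is a product of $n$ one-site Pfaffians with $W=\sqrt{\omega_i}$, namely $\prod_i\det(\omega_i+T)^{1/2}$. ∎

## S3 The smallest singular values

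Now let $N'=N$, $A=z-X$ and $B=A^{-1}/(N\sqrt\theta)$. The scale $N^{-3/4}$ of the small singular values of $A$ is known for Ginibre matrices [14], and related edge formulas for elliptic matrices appear in [15]. We need their joint law under the weight $|\det A|$.

**Proposition 4.**

*(i) For all real $z$, $\mathbb E|\det A|\le C\langle\zeta\rangle^Ce^{\zeta^2}E(z)$. Locally uniformly in $\zeta$, $\mathbb E|\det A|/E(z)\to c_1M(\zeta)$.*

*(ii) Let the parameter attached to $z$ converge to $\zeta$, and weight the law of $A$ by $|\det A|/\mathbb E|\det A|$. Then the singular values of $B$ converge in law in $\ell^2$ to $\Pi_\zeta$, the law characterized by* (7). *Moreover $\|B^2\|\to0$ in probability.*

*Proof.* *An exact formula.* Let $n$ be odd and $m=n+1$. Let $g$ be an independent standard Gaussian $N\times n$ matrix. Put
$$
y=A^{-1}g/\sqrt N,\qquad S=y^Ty,\qquad w=(1+S)^{-1},\qquad\Omega=N\theta\,w .
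$$
The Gram matrix of $Bg$ is then $\Omega^{-1}-(N\theta)^{-1}$.

Under $|\det A|\,\mathbb P$, the density of $y$ is $(N/2\pi)^{Nn/2}\,\mathbb E[\det(A)^me^{-N\|Ay\|^2/2}]$. By invariance we may take $S$ diagonal and $y=\binom{S^{1/2}}0$. Split $A$ into blocks of sizes $n$ and $N''=N-n$, and put $\kappa=nz-\operatorname{tr}A_{11}$.

The diagonal entries of $X$ are independent Gaussians of variance $(1+\tau_N)/N$, conditioned to have sum zero. We may treat the first $n$ as independent if we insert the factor $\sqrt{N/N''}\,e^{-N\kappa^2/(2(1+\tau_N)N'')}$. Moreover $A_{22}=z+\kappa/N''-X'$, with $X'$ an independent traceless matrix as in Section S2.

The weight $e^{-N\|Ay\|^2/2}$ is Gaussian in $A_{11}$ and $A_{21}$. Its mass is the product of the following factors:

- $(\det w)^{N''/2}$, from $A_{21}$;
- $(w_iw_j)^{1/2}[1-\tau_N^2(1-w_i)(1-w_j)]^{-1/2}$, from each off-diagonal pair of $A_{11}$;
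- $(w_i/k_i)^{1/2}e^{-Nz^2(1-w_i)/(2k_i)}$, from each diagonal entry, where $k_i=1+\tau_N-\tau_Nw_i$.

Write $\mathbb E_w$ for the reweighted Gaussian law. Under it, $A_{11}w^{-1/2}$ has mean $\operatorname{diag}(z\sqrt{w_i}/k_i)$ and entries of variance $O(1/N)$. Also
$$
A_{21}=Uw^{1/2},\qquad A_{12}^T=\tau_NA_{21}+\sqrt{1-\tau_N^2}\,U',
$$
where $U,U'$ have independent centred entries of variance $1/N$.

The image of $dy$ is proportional to $(\det S)^{(N-m)/2}dS$, and $dS=(\det w)^{-m}dw$. Put $\mathcal S=(A_{11}-A_{12}A_{22}^{-1}A_{21})w^{-1/2}$. All powers of $\det w$ cancel, and the density of $w$ is
$$
c_{N,n}\,e^{-\frac{nNz^2}{2(1+\tau_N)}}\,j(w)\prod_i\frac{e^{N\mathsf h(w_i)}}{(1-w_i)^{m/2}}\;\mathbb E_w\Big[e^{-\frac{N\kappa^2}{2(1+\tau_N)N''}}\det(A_{22})^m\det(\mathcal S)^m\Big]. \tag{S6}
$$
Here $c_{N,n}$ depends only on $N$ and $n$, and $c_{N,1}\sim e^{N/2}\sqrt{N/4\pi}$. The function $j$ is bounded and tends to a positive constant as $w\to0$ and $N\to\infty$. This constant is $(1+\tau)^{-1/2}$ for $n=1$. Finally
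$$
\mathsf h(w)=\frac12\ln(1-w)+\frac{z^2w}{2(1+\tau_N)(1+\tau_N-\tau_Nw)} .
$$

*Asymptotics.* For $w=\omega/(N\theta)$, Taylor expansion gives $N\mathsf h(w)\to-\zeta\omega-\omega^2/4$. Let $\alpha=\tau_N/(1+\tau_N)$, so that $|\alpha|<1/2$. Then
$$
\ln(1-w)+\frac w{1-\alpha w}=\sum_{k\ge2}\Big(\alpha^{k-1}-\frac1k\Big)w^k\le-\Big(\frac12-\alpha\Big)w^2 .
$$
Consequently, for $|\zeta|\le N^{1/6}$ and all $0<w<1$,
$$
(1-w)^{-m/2}e^{N\mathsf h(w)}\le C\exp\big(\tfrac54\zeta_-\omega-\tfrac15\omega^2\big). \tag{S7}
$$

Condition on $U,U'$ and use the orthonormal basis obtained from the columns of $(U',U)$ by Gram–Schmidt. Let $Y$ be the corner matrix of $A_{22}$ in this basis. Since $(1-\tau)^2w=(1-\tau^2)\theta\,\Omega$,
$$
\frac{\mathcal S}{\sqrt{(1-\tau^2)\theta}}=\Theta_0-\Theta_1Y\Theta_2,\qquad\Theta_0\to\Omega^{1/2},\quad\Theta_1\to(1,\ 0),\quad\Theta_2\to\binom01 .
$$
The $\Theta_i$ are independent of $X'$, and their moments are bounded polynomially in $\Omega$. The determinant of this matrix is a linear combination of minors of $Y$, so Lemma 3 applies.

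The variable $\kappa$ is Gaussian with bounded mean and variance $O(1/N)$, and $\kappa\to n(1+\tau)$ for fixed $\Omega$. After averaging, the shift of $z$ by $\kappa/N''$ therefore costs only a constant in the bounds. In the limit it contributes $e^{m\kappa}$. By dominated convergence, the normalized density of $\Omega$ converges to (7).

*Proof of (i).* Take $n=1$ and integrate (S6). Integration by parts in each variable gives
$$
\int_0^\infty\!\!\int_0^\infty(\omega+\lambda)\,e^{-\zeta\omega-\omega^2/4+2\zeta\lambda-\lambda^2/2}\,d\omega\,d\lambda=2\sqrt\pi\,e^{\zeta^2}M(\zeta).
$$
Using $e^{N/2-Nz^2/(2(1+\tau_N))}\sim E^{-1}e^{-\zeta^2-(1-\tau^2)/2}$, we obtain
$$
\frac{\mathbb E|\det A|}{E(z)}\to(1-\tau)^{3/2}e^{-(1-\tau^2)/2+3(1+\tau)/2}\,c_2\,M(\zeta)=c_1M(\zeta).
$$
For $|\zeta|\le N^{1/6}$, Lemma 3(i) and (S7) bound the same ratio by $C\langle\zeta\rangle^Ce^{-\zeta^2+2\zeta_+^2+2\zeta_-^2}$. For $|\zeta|>N^{1/6}$, use Cauchy–Schwarz and Lemma 3(i) with $m=2$. The extra factor $N^{1/4}$ is absorbed in $\langle\zeta\rangle^C$.

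*Proof of (ii).* We identify the singular values from the Gram matrices, as in [16]. The case $n=1$ shows that $\|B\|$ is tight. Along a subsequence, the singular values converge coordinatewise in law to $(b_i)$, jointly with $\|B\|^2\to\Delta+\sum b_i^2$, where $\Delta\ge0$. Then $\Omega^{-1}$ has the limit law of $\Delta+\sum b_i^2g_ig_i^T$.

As $n\to\infty$, the eigenvalues of this matrix divided by $n$ converge to the $b_i^2$, and its trace divided by $n$ converges to $\Delta+\sum b_i^2$. So (7) determines the subsequential limit.

Since $\mathcal P_\zeta(2\Omega)\ge\mathcal P_\zeta(\Omega)$, the substitution $\Omega\to2\Omega$ in (7) gives
$$
\mathbb P(\Delta\ge1/r)\le\mathbb P(\Omega\le r)\le2^{-n(n+1)/2}e^{n(|\zeta|r+r^2)}.
$$
Letting $n\to\infty$ shows that $\Delta=0$, so the convergence holds in $\ell^2$. Every Gram matrix is invertible, so all $b_i$ are positive.

Finally take $n=1$ and $e=Bg/|Bg|$. Inserting $|Be|^2$ in (S6) replaces $\mathcal S^2$ by
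$$
\frac{1+w|A_{22}^{-1}U|^2}{N^2\theta\,w}.
$$
Write $|A_{22}^{-1}U|^2$ as the average of $(h^TA_{22}^{-1}U)^2$ over a standard Gaussian vector $h$. Lemma 3 shows that it contributes a factor $O(N\theta)$. As $\mathcal S^2$ was of order $\theta$, the weighted mean of $|Be|^2$ on $\{\omega\ge\epsilon\}$ is $O_\epsilon(N^{-1/2})$. Thus $|B^2g|=|Bg||Be|\to0$ in probability, and so $\|B^2\|\to0$. ∎

**Corollary 5.** *The image of $\mathbb M$ under $\zeta(0)$ converges weakly, with its total mass, to $M(\zeta)\mathcal L_{\tau,s}(d\zeta)$.*

*Proof.* The variable $\xi=\operatorname{tr}J/N$ is Gaussian with variance $\tau/N+O(N^{-2})$, and it is independent of $X$. With $z=\mu-\xi$, the weight $\mu^{-N}e^{N(z-1-\tau/2)}$ has convergent mass. It makes $\zeta$ Gaussian, with limiting mean $s/(2\sqrt{1-\tau^2})$ and limiting variance $\tau/(1-\tau^2)$.

By Proposition 4(i), the remaining factor converges to $c_1M(\zeta)e^{-(1+\tau)\zeta^2/2}$. It is at most $C\langle\zeta\rangle^Ce^{(1-\tau)\zeta^2/2}$, which is uniformly integrable. Multiplying the Gaussian law by $e^{-(1+\tau)\zeta^2/2}$ gives a multiple of $\mathcal L_{\tau,s}$. The same computation without absolute values replaces $M$ by $1$ and has total mass $1$, which fixes the constant. ∎

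Since $\int M\,d\mathcal L_{\tau,s'}\to1$ as $s'\to-\infty$, the monotonicity noted after (S2) gives, for all sequences with $1-a\ge L/\sqrt N$,
$$
\limsup_N\mathbb Q_\sigma(\det A^\circ<0)=\limsup_N\tfrac12\big(\mu^{-N}\mathbb E|\det A^\circ|-1\big)\le o_{L\to\infty}(1). \tag{S8}
$$

## S4 Pairs of equilibria

For $y\ne0$ let $d=|y|^2/2N$ and $e=y/|y|$. Put
$$
v(d)=\int e^{-pd}\sigma(dp),\qquad\rho=\frac1{1+\beta}\Big[\frac{1-\beta}d\int_0^dv+2\beta v(d)\Big],\qquad u=1-\rho,\qquad\hat u=\sqrt Nu .
$$
Since $1-v$ is concave and increasing, $\frac12(1-v)\le u\le1-v\le d$.

**Lemma 6.** *There is $u_0\in(0,1)$, depending only on $\tau$, with the following property. For every $K$ there are $C,c>0$, which may also depend on $s$, such that for all $\sigma$ and wherever $u\le u_0$, the $\mathbb M$-intensity of $\mathcal Z\setminus\{0\}$ on the event $\{|\zeta(0)|\le K\}$, per unit of $\ln d$, is at most*
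$$
C\hat u\,e^{-c\hat u^2}.
$$
*If each zero $y$ is weighted by $|\zeta(y)-\zeta(0)|$, the bound gains a factor $\sqrt u$.*

*Proof.* *Covariances.* Let $J^\perp$ be the block of $J$ orthogonal to $e$. At the point $\lambda y$, $0\le\lambda\le1$, call *components* the scalars $e^TJe$ and $\operatorname{tr}J^\perp/(N-1)$, and the transverse coordinates of $Je$ and $J^Te$.

By invariance under $O(N-1)$, three families are independent: the scalars, the transverse vectors, and the traceless parts of $J^\perp$. Different transverse coordinates are independent and identically distributed.

By (S1), two components $\phi,\psi$ satisfy
$$
N\operatorname{Cov}(\phi(\lambda),\psi(\lambda'))=\int P_{\phi\psi}(pd')e^{-pd'}\sigma(dp),\qquad d'=d(\lambda-\lambda')^2. \tag{S9}
$$
The polynomial $P_{\phi\psi}$ has bounded degree and coefficients and does not depend on $\sigma$. So (S9) differs from its value at $d'=0$ by $O(u)$.

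Call a *difference* any variable $\int_0^1\phi(\lambda)d\lambda-\phi(\lambda')$ or $\phi(\lambda)-\phi(\lambda')$. Its variance, and its covariance with any component, are $O(u/N)$.

Let $\xi_0,\xi_1$ be the normalized transverse traces at $0$ and $y$. Put $\varsigma=e\cdot(F(y)-F(0))/|y|$ and $R=\tau_Nv(d)$. From (S1), for $i=0,1$,
$$
N\operatorname{Var}\varsigma=\rho+2R,\qquad N\operatorname{Cov}(\varsigma,\xi_i)=R,
$$
$$
N\operatorname{Var}\xi_i=\tau+O(1/N),\qquad N\operatorname{Cov}(\xi_0,\xi_1)=R+O(1/N).
$$
The transverse coordinates of $f(y)/|y|$ have variance $\rho/N$.

*Kac–Rice.* Let $A_0,A_1$ be the values of $\mu-J$ at $0$ and $y$, and let $p_\varsigma$ be the density of $\varsigma$. By the Kac–Rice formula [17] and Stirling's formula, the intensity is at most
$$
Ce^{N/2}\rho^{-N/2}\mu^{-N}p_\varsigma(\mu)\;\mathbb E\big[|\det A_0||\det A_1|\,1_{|\zeta(0)|\le K}\,\big|\,f(y)=0\big].
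$$
In the splitting $\mathbb Re\oplus e^\perp$, with $z_i=\mu-\xi_i$ and $\zeta_i$ attached to $z_i$, write
$$
A_i=\begin{pmatrix}\alpha_i&\mathbf r_i^T\\\mathbf c_i&z_i-X_i\end{pmatrix},\qquad\det A_i=\det(z_i-X_i)\big(\alpha_i-\mathbf r_i\cdot\mathbf c_i-\sqrt\theta\,\mathbf r_i^TY\mathbf c_i\big).
$$
Here $Y$ is taken on the span of $\mathbf r_i$ and $\mathbf c_i$. By Lemma 3 with $m=2$, the $L^2$ norm of $\det A_i$ with respect to $X_i$ is at most $CN^{1/4}e^{N(z_i-1-\tau/2)}\Xi_i\Delta_i$, where
$$
\Xi_i=\langle\zeta_i\rangle^Ce^{(1-\tau)\zeta_i^2/2},\qquad\Delta_i=|\alpha_i|+|\mathbf r_i\cdot\mathbf c_i|+N^{-1/4}|\mathbf r_i||\mathbf c_i| .
$$
Apply Cauchy–Schwarz in $(X_0,X_1)$. On $\{\varsigma=\mu\}$ we have $e^{-N(\xi_0+\xi_1)}=e^{-N\mu}e^{N(\varsigma-\xi_0-\xi_1)}$.

Tilt the Gaussian law by the last exponential. Its mass is $e^{N(\rho/2+\tau)+O(1)}$, and it gives $\varsigma$ the mean $\rho$. Let $\tilde{\mathbb E}$ be the tilted law conditioned on $f(y)=0$. The intensity is then at most
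$$
CN\exp\Big(N\Big[\mu-1-\ln\mu+\frac{\rho-1-\ln\rho}2-\frac{(\mu-\rho)^2}{2(\rho+2R)}\Big]\Big)\,\tilde{\mathbb E}\big[\Xi_0\Xi_1\Delta_0\Delta_1\,1_{|\zeta(0)|\le K}\big]. \tag{S10}
$$

*The remaining expectation.* Under $\tilde{\mathbb E}$, the mean of a scalar is $N$ times its original covariance with $(1+k)\varsigma-\xi_0-\xi_1$, where $k=(\mu-\rho)/(\rho+2R)$ is bounded. So scalar differences have mean $O(u)$. The covariance bounds on differences survive the conditioning.

On $\{f(y)=0\}$ we have $\mu e=\int_0^1J(\lambda y)e\,d\lambda$. Hence $\alpha_i$ and the coordinates of $\mathbf c_i$ are differences. In every $L^q$, therefore,
$$
\Delta_i=O(u+N^{-1/4}\sqrt u)=N^{-1/2}\,O(\hat u+\sqrt{\hat u}).
$$
The variables $\zeta_1-\zeta_0$ and $\zeta(y)-\zeta(0)$ are centred, by the symmetry between the two endpoints, and have variance $O(u)$. The Gaussian variable $\zeta_0-\zeta(0)$ is $O(N^{-1/2})$ in $L^2$. So $\Xi_i1_{|\zeta(0)|\le K}$ is bounded in any given $L^q$ once $u_0$ is small.

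Let $o$ denote quantities that are small with $u_0$ and $1/N$. The variable $\sqrt N(\operatorname{tr}J(0)/N+\tau)$ has mean $(\frac\tau{1+2\tau}+o)\hat u+O(1)$ and variance $\frac{\tau(1+\tau)}{1+2\tau}+o$. It is bounded on $\{|\zeta(0)|\le K\}$. This event thus has probability at most
$$
C\exp\Big[-\Big(\frac\tau{2(1+\tau)(1+2\tau)}-o\Big)\hat u^2\Big].
$$
Apply Hölder's inequality in (S10), with an exponent close to $1$ on the indicator. The coefficient of $\hat u^2$ in the exponent can then be made arbitrarily close to
$$
\frac14-\frac1{2(1+2\tau)}-\frac\tau{2(1+\tau)(1+2\tau)}=-\frac{1-\tau}{4(1+\tau)}<0 .
$$
Both assertions follow. ∎

For $\tau=0$ we also need the dependence on $s$. In that case $\zeta_i\to s/2$ under $\tilde{\mathbb E}$. For $s<0$ we use the improved bound of Lemma 3(i). For bounded $\hat u$ and $N\to\infty$, (S10) then bounds the intensity by
$$
C\langle s\rangle^C\hat u(1+\hat u)\exp\big[s_+^2/2-(\hat u-s)^2/4\big], \tag{S11}
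$$
with $C$ independent of $s$.

**Lemma 7.** *Let $\sigma^0,\sigma^1$ have second moments at most $\eta\sqrt N$, with $\eta\le1$. The increments of the two fields can be coupled so that they have the same $J(0)$ and, for all $K,r>1$,*
$$
\mathbb M\Big[\sup_\chi|\nu^0(\chi)-\nu^1(\chi)|\,;\ |\zeta(0)|\le K\Big]\le C_{K,r}\sqrt\eta .
$$
*Here $\nu^i$ is the signed counting measure of $\sqrt\theta\,\mathcal Z$ in model $i$, and $\chi$ is $1$-Lipschitz with support in the annulus of radii $1/r$ and $r$.*

*Proof.* *The coupling.* The jet $j_i=(\nabla F^i(0),\nabla^2F^i(0))$ has the same law in both models, because $\sigma^0$ and $\sigma^1$ have the same mass and mean. Let $\mathcal Tj_i$ be the Taylor polynomial it defines. Regress the Taylor remainder on the jet:
$$
F^i-F^i(0)=\mathcal Tj_i+\mathcal E_ij_i+\varrho_i,
$$
with $\mathcal E_i$ linear and $\varrho_i$ independent of $j_i$.

Take independent $j,j',\varrho_0,\varrho_1$, where $j,j'$ are copies of the jet. For $0\le\vartheta\le\pi/2$ set
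$$
F_\vartheta=\mathcal Tj+(\cos^2\!\vartheta\,\mathcal E_0+\sin^2\!\vartheta\,\mathcal E_1)j+\sin\vartheta\cos\vartheta\,(\mathcal E_1-\mathcal E_0)j'+\cos\vartheta\,\varrho_0+\sin\vartheta\,\varrho_1 .
$$
This is $\cos\vartheta$ times the first field plus $\sin\vartheta$ times the second, built on the independent jets $j\cos\vartheta-j'\sin\vartheta$ and $j\sin\vartheta+j'\cos\vartheta$. So it has the law associated with $\cos^2\!\vartheta\,\sigma^0+\sin^2\!\vartheta\,\sigma^1$, and its jet is always $j$. The construction is rotation invariant.

*The velocity.* On the annulus, $d\asymp N^{-1/2}$. Let $\mathbf b=\partial_\vartheta F_\vartheta(y)/|y|$, and let $\sigma_2\le\eta\sqrt N$ be the larger second moment. Each coordinate of a Taylor remainder, divided by $|y|$, has the form
$$
\int_0^1[\phi(\lambda)-\phi(0)-\lambda\phi'(0)]\,d\lambda .
$$
By (S9) its variance is $O(\sigma_2d^2/N)$. The same holds for its two orthogonal parts $\mathcal E_ij_i$ and $\varrho_i$. So the coordinates of $\mathbf b$ have variance $O(\eta d/N)$.

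The part of $\mathbf b$ that depends on $j$ is proportional to $(\mathcal E_1-\mathcal E_0)j$. The terms of order $0$ and $1$ in $d'$ in (S9) agree in the two models. Hence the covariance of $\mathbf b$ with a component at the origin is $O(\sigma_2d^2/N)$. Applying Cauchy–Schwarz to $\psi(\lambda)-\psi(0)$, its covariance with any component is $O(\sqrt\eta\,d/N)$.

Thus $\mathbf b$ obeys the bounds used above for the column $(\alpha_1,\mathbf c_1)$, with $d$ in place of $u$ and an extra factor $\sqrt\eta$.

*The length of the homotopy.* By (S4) and Fatou's lemma, it suffices to repeat the proof of Lemma 6 with $|\operatorname{adj}(A_1)\mathbf b|$ in place of $|\det A_1|$. For an independent standard Gaussian vector $h$,
$$
|\operatorname{adj}(A_1)\mathbf b|^2=\mathbb E_h\det\begin{pmatrix}0&h^T\\\mathbf b&A_1\end{pmatrix}^2 .
$$
Take the $2\times2$ Schur complement of $z_1-X_1$. Its entries have the form $\Theta-\mathbf v\cdot\mathbf w-\sqrt\theta\,\mathbf v^TY\mathbf w$, with $\mathbf v\in\{h_\perp,\mathbf r_1\}$ and $\mathbf w\in\{\mathbf b_\perp,\mathbf c_1\}$. Under $\tilde{\mathbb E}$, the quantities $|\Theta-\mathbf v\cdot\mathbf w|+\sqrt\theta|\mathbf v||\mathbf w|$ are, in every $L^q$, at most of the orders
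$$
\begin{pmatrix}\sqrt\eta&1\\\sqrt\eta\,N^{-1/2}&N^{-1/2}\end{pmatrix}.
$$
Its determinant is therefore a combination of minors of $Y$ with coefficients $O(\sqrt\eta\,N^{-1/2})$. This bound replaces $\Delta_1$ in (S10), and integration over the annulus finishes the proof. ∎

## S5 A single cluster, independent of the covariance

In this section lengths are measured in the unit $\theta^{-1/2}$, and $\mathcal B_r$ is the ball of radius $r$ about $0$. Let $\mathcal X_\sigma$ be the image of $\mathbb Q_\sigma$ under $(\zeta(x),\mathcal Z)$, with $x$ uniform in $\mathcal Z$. We compare measures on $\mathbb R\times\mathbb S$ in the bounded-Lipschitz distance.

**Proposition 8.** *For each $\epsilon>0$ there are $\eta>0$ and $k$ such that, for large $N$ and all $\sigma,\sigma'$ with second moments at most $\eta\sqrt N$:*

*(i) $\mathcal X_\sigma$ and $\mathcal X_{\sigma'}$ are at distance at most $\epsilon$;*

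*(ii) $\mathcal X_\sigma$ has mass at most $\epsilon$ outside $[-k,k]\times\mathbb S_k$;*

*(iii) $\mathbb Q_\sigma(\max_{x,x'\in\mathcal Z}|\zeta(x)-\zeta(x')|>\epsilon)\le\epsilon$.*

*Proof.* By Corollary 5, $\mathbb M(|\zeta(0)|>K)$ is as small as we wish for large $K$. We use this whenever we apply Lemma 6 or 7.

*Step 1: local bounds, uniform in $\sigma$.* Fix $r$. Since $\hat u\le C|y|^2$, Lemma 6 shows that $\mathbb M(|\mathcal Z\cap\mathcal B_{2r}|>k)$ is small for large $k$. It also shows that $\mathbb M(|\mathcal Z\cap\mathcal B_\delta|>1)$ is small for small $\delta$. Moreover
$$
\mathbb M\big(|\mathcal Z\cap\mathcal B_{2r}|\le k,\ \mathcal Z\cap\mathcal B_r\text{ is not }\delta\text{-separated}\big)\le k\,\mathbb M(|\mathcal Z\cap\mathcal B_\delta|>1).
$$
Indeed, by (S3) both sides count equilibria. Each one counted on the left lies within distance $r$ of one counted on the right, and at most $k$ can be assigned to the same one. So, outside a small mass, $\mathcal Z\cap\mathcal B_r$ has at most $k$ points and is $\delta$-separated.

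*Step 2: a reference model.* For $0<t<1$ let
$$
\sigma_t=(1-t)\delta_0+t\,\delta_{1/t},
$$
which has second moment $1/t$. Take $\sigma_*=\sigma_{u_0}$. For this model $c\min(d,u_0)\le u\le u_0$ at all distances. By Lemma 6, the $\mathbb M$-mass of having a zero with $r-1\le|y|\le e^{N^4}$ is small for large $r$ and $N$.

To exclude farther zeros we use the Carbery–Wright inequality [18]. It states that a polynomial $\mathsf p$ of degree at most $N$ in Gaussian variables satisfies $\mathbb P(|\mathsf p|\le\lambda\,\mathbb E|\mathsf p|)\le CN\lambda^{1/N}$, with $C$ absolute. Together with standard Gaussian bounds on suprema, it shows that outside probability $CNe^{-N^2}$,
$$
|\det A^\circ|\ge e^{-N^3}\mu^N,\qquad\|A^\circ\|_{\rm op}\le N,\qquad\sup_y\frac{|F^{\rm st}(y)|}{(1+|y|)^{1/2}}\le e^N .
$$
All zeros then satisfy $|y|\le e^{N^4}$. The density of $\mathbb M$ has $L^2$ norm at most $e^{CN}$, so the exceptional event is also negligible for $\mathbb M$.

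With Step 1, it follows that for $\sigma_*$,
$$
\lim_{k\to\infty}\limsup_N\mathbb M(\mathcal N>k)=0. \tag{S12}
$$
By (S3) and (S8), $\mathbb M(\det A^\circ<0,\ \mathcal N\le k)\le k\,\mathbb Q_{\sigma_*}(\det A^\circ<0)\to0$. So, outside a small $\mathbb M$-mass, the reference zero set $\mathcal Z_*$ lies in $\mathcal B_{r-1}$ and has total sign $1$.

*Step 3: transfer to $\sigma$.* Fix this $r$. Choose $k$ and $\delta$ as in Step 1 for the radius $3r+1$, and then a small $\epsilon'<\min(\delta/2,1)$. Couple $\sigma$ with $\sigma_*$ by Lemma 7.

If $\eta$ is small, then outside a small mass the two signed measures differ by less than $\epsilon'$ on every tent $(\epsilon'-|\cdot-y|)_+$ with $\delta\le|y|\le3r$. Both sets are $\delta$-separated there, and they have the same sign at the origin. So there is a sign-preserving bijection from $\mathcal Z_*$ to $\mathcal Z\cap\mathcal B_{3r}$ that moves points by less than $\epsilon'$.

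For an equilibrium $x$, let $C_x$ be the set of equilibria within distance $r$ of it. Call $x$ *good* if $C_x$ has total sign $1$ and contains all equilibria within distance $3r$ of $x$. We have shown that, outside a small $\mathbb M$-mass, the origin is good and $\mathsf d(C_0,\mathcal Z_*)\le k\epsilon'$.

*Step 4: there is one cluster.* The clusters of two good equilibria are equal or disjoint. Let $n_g$ be the number of these clusters and $n_b$ the number of equilibria that are not good. The total sign is at most $1$, so $n_g\le1+n_b$. If $n_b=0$, the whole of $\mathcal Z$ is one cluster. Hence, for any $|\Phi|\le1$,
$$
\Big|\frac1{\mathcal N}\sum_{x\in\mathcal Z}\Phi(\zeta(x),\mathcal Z)-\sum_{x\text{ good}}\frac{\Phi(\zeta(x),C_x)}{|C_x|}\Big|\le3n_b .
$$
By (S3),
$$
\Big|\mathcal X_\sigma(\Phi)-\mathbb M\Big[\frac{\Phi(\zeta(0),C_0)}{|C_0|};\ 0\text{ is good}\Big]\Big|\le3\,\mathbb M(0\text{ is not good}).
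$$
Together with Steps 1 and 3, this gives (i) and (ii).

Finally, $\mathbb Q_\sigma(n_b\ge1)$ is small, and $u=O(N^{-1/2})$ on $\mathcal B_r$. So (iii) follows from (S3) and the last assertion of Lemma 6. ∎

## S6 The two-scale model

Fix $L\ge1$ and take $\sigma=\sigma_t$ with $t=L/(N\theta)$. Its second moment is at most $\sqrt N/L$. In the units of (S1), $F^{\rm st}(x)=t\,G(x/\sqrt{Nt})$, where
$$
\mathbb EG_i(y)G_j(0)=\frac{e^{-|y|^2/2}}{1+\beta}\big[(1-\beta-\beta|y|^2)\delta_{ij}-(\tau-\beta)y_iy_j\big]. \tag{S13}
$$
For a matrix $B$, let $\nu_B$ be the signed counting measure of the zeros of $y-BG(y)$.

**Lemma 9.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\|B\|\le r$, that $B$ is within $c_0$ of a matrix of rank $k$, and that $\|B-B'\|\le c_0$. If the zeros for $B$ and $B'$ are almost surely nondegenerate, then*
$$
\mathbb E\,\mathsf d(\nu_B,\nu_{B'})\le C_{k,r}\|B-B'\|,
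$$
*uniformly in $N$.*

*Proof.* Apply (S4) along the segment $B_\vartheta$ from $B$ to $B'$, with $U=\mathbb R^N$. By stationarity, the integral of $\varphi_\epsilon$ over $y$ contributes $1$ in expectation. The vector $G(0)$ is independent of $\hat J=\nabla G(0)$, which has the law of $\sqrt NJ$. Hence
$$
\mathbb E\,\mathsf d(\nu_B,\nu_{B'})\le\sup_\vartheta\mathbb E\|\operatorname{adj}(1-B_\vartheta\hat J)(B'-B)\| .
$$

We may assume $\tau_N\ge0$. Otherwise add to $\hat J$ an independent symmetric Gaussian matrix with covariance $|\tau_N|(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})$. By Jensen's inequality and the remark after (S2), this can only increase the right side. The resulting matrix has independent entries of variance $1+O(1/N)$.

Write $\hat J=\hat X+\xi$, with $\hat X$ elliptic and $\xi$ an independent scalar of variance $\tau_N$. Put $\lambda=\operatorname{tr}B$ and $\mathsf w=e^{-\lambda\xi-\tau_N\lambda^2/2}$, so that $\mathbb E\mathsf w=1$. We claim that if $\|B\|\le r+1$ and $B$ is within $4c_0$ of rank $k$, then in every dimension
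$$
\mathbb E[\det(1-B\hat J)^2/\mathsf w]\le C_{k,r}. \tag{S14}
$$

Use the duality of Section S2 with $m=2$, unit variances and $W=\xi+i\sqrt{\tau_N}H$. It expresses the average of $\det(1-B\hat J)^2$ over $\hat X$ as the average over $H,Z$ of a Pfaffian $\mathrm{Pf}_B$, where
$$
\mathrm{Pf}_B^2=\det(1-\mathcal K),\qquad\mathcal K=\operatorname{diag}(B,B,B^T,B^T)(\mathsf D\otimes1).
$$
Write $\mathrm{Pf}_B=e^{-\lambda\operatorname{tr}W}\mathfrak p(W,Z)$. Then $\mathfrak p$ is entire in $W$, and $\mathfrak p^2=\det(1-\mathcal K)e^{\operatorname{tr}\mathcal K}$. Moreover
$$
\mathrm{Pf}_B/\mathsf w=e^{\tau_N\lambda^2/2}\,e^{-\lambda\xi}\,e^{-i\sqrt{\tau_N}\lambda\operatorname{tr}H}\,\mathfrak p .
$$
The second factor has mass $e^{\tau_N\lambda^2/2}$ and shifts $W$ by $-\tau_N\lambda$. The third has mass $e^{-\tau_N\lambda^2}$ and shifts $W$ by $+\tau_N\lambda$. All these effects cancel, so the left side of (S14) equals $\mathbb E\,\mathfrak p(W,Z)$.

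For complex $x$ we have $|(1-x)e^x|\le e^{\phi(|x|)}$, where $\phi$ is the convex function equal to $x^2/2$ on $[0,4]$ and to $4x-8$ beyond. Weyl's inequality between the eigenvalues and singular values of $\mathcal K$ gives
$$
|\mathfrak p|^2\le\exp\big(16k(r+1)\|\mathsf D\|+8c_0^2\|\mathsf D\|^2\big).
$$
The $4\times4$ Gaussian matrix $\mathsf D$ has bounded variances, so (S14) holds for small $c_0$.

Now let $\|Q\|=c_0$ and apply (S14) in dimension $2N$ to $\begin{pmatrix}B_\vartheta&Q\\0&0\end{pmatrix}$. The determinant is $\det(1-B_\vartheta\hat J-Q\hat J')$, where $\hat J'$ has independent standard entries. Its projection on the first Gaussian chaos of $\hat J'$ has second moment $\|\operatorname{adj}(1-B_\vartheta\hat J)Q\|^2$. Cauchy–Schwarz with the weight $\mathsf w$, and linearity in $Q$, finish the proof. ∎

**Convergence of the two-scale model.** Put $\mu'=\mu/\sqrt{1-t}$ and $x=\sqrt{Nt}\,y$, so that $\sqrt\theta\,x=\sqrt L\,y$. The equilibrium equation becomes
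$$
y=B_LG(y),\qquad B_L=\sqrt{\frac L{1-t}}\;\frac{(\mu'-J^\circ)^{-1}}{N\sqrt\theta}.
$$
The signs of the equilibria are those of $\nu_{B_L}$, multiplied by $\operatorname{sgn}\det A^\circ$.

Under $\mathbb Q_\sigma$, the matrix $J^\circ$ has the weight $\mu'^{-N}|\det(\mu'-J^\circ)|$ and is independent of $G$. Let $\zeta^\circ$ be attached to $z^\circ=\mu'-\operatorname{tr}J^\circ/N$. The rate $\mu'$ corresponds to $s'=s-L\sqrt{(1+\tau)/(1-\tau)}$. By Corollary 5, the distribution of $\zeta^\circ+L/2$ converges to $M(\zeta-L/2)\mathcal L_{\tau,s}(d\zeta)$.

Next, $J^\circ=\sqrt{1-t}\,J(0)+\sqrt t\,J'$, with $J'$ a copy of $J$ independent of $J(0)$. This remains true under $\mathbb M$, where $\operatorname{tr}J(0)/N\to-\tau$. Hence, in $\mathbb M$-measure,
$$
z^\circ-\big(\mu-\operatorname{tr}J(0)/N\big)=\tfrac12t(1-\tau)+o(N^{-1/2}).
$$
By (S3), outside a vanishing $\mathbb Q_\sigma$-mass all equilibria satisfy $\zeta(x)=\zeta^\circ+L/2+o(1)$.

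Condition on values of $\zeta^\circ$ that converge to $\zeta-L/2$. Write $B_L=\sum_i\tilde b_i\,\mathbf v_i\mathbf u_i^T$ for the singular value decomposition. By Proposition 4, $\tilde b/\sqrt L$ converges in law in $\ell^2$ to $\Pi_{\zeta-L/2}$. Also
$$
\tilde b_i\tilde b_j\,\mathbf u_i\cdot\mathbf v_j=\mathbf v_i^TB_L^2\mathbf u_j\to0,
$$
so $\mathbf u_i\cdot\mathbf v_j\to0$ in probability for fixed $i,j$. Keep the first $k'$ terms and orthonormalize their $2k'$ vectors. This gives a matrix $B'$ with $\|B_L-B'\|^2\le\sum_{i>k'}\tilde b_i^2+o(1)$.

The zeros for $B'$ lie in the span of the $\mathbf v_i$ and solve
$$
y_i=\tilde b_i\,\mathbf u_i\cdot G\Big(\sum_jy_j\mathbf v_j\Big),\qquad i\le k'.
$$
The $\mathbf u_i$ are now orthogonal to this span, so the term $y_iy_j$ in (S13) drops out. The $k'$ fields on the right are therefore independent. They converge in law in $C^1_{\rm loc}$ to fields with covariance $e^{-|y-y'|^2/2}$, and their sublinear growth bounds are tight. By the argument for (S3), the zeros are almost surely nondegenerate, also in the limit. Thus $\nu_{B'}$, dilated by $\sqrt L$, converges in law to the signed solution set of (8) with $k'$ equations.

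By tightness in $\ell^2$, we can fix $k$ and $r$ so that $B_L$ satisfies the hypotheses of Lemma 9 with probability close to $1$. That lemma shows that the error of replacing $B_L$ by $B'$ vanishes as $N\to\infty$ and then $k'\to\infty$. So the laws given by (8) form a Cauchy sequence as $k'\to\infty$. Their limit $P_{L,\zeta}$ is also the limit law of the dilated $\nu_{B_L}$. It does not depend on $\tau$, since neither (7) nor (8) does.

## S7 Proofs of the main results

**Proof of Theorem 1.** Part (a) is Proposition 8(iii).

For (b), compare the given $\sigma$ with the two-scale model by Proposition 8(i), and use Section S6. By (S8), the sign of $\det A^\circ$ can be ignored as $L\to\infty$. Also $\int|M(\zeta-L/2)-1|\,\mathcal L_{\tau,s}(d\zeta)\to0$ by dominated convergence, since $\tau/(1+\tau)<1/2$. Therefore
$$
\lim_{L\to\infty}\limsup_{N\to\infty}\ \operatorname{dist}\Big(\mathcal X_\sigma,\ \int\delta_\zeta\otimes P_{L,\zeta}\,\mathcal L_{\tau,s}(d\zeta)\Big)=0 .
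$$
The first measure does not depend on $L$, and the second does not depend on $N$. So both are Cauchy, with the same limit.

Taking $\tau=0$ and $s=2\zeta$ shows that $P_\zeta=\lim_LP_{L,\zeta}$ exists for every $\zeta$. For general $\tau$, dominated convergence identifies the limit as $\int\delta_\zeta\otimes P_\zeta\,\mathcal L_{\tau,s}(d\zeta)$.

By Proposition 8(ii), the laws for large $N$ and their limit are carried by the compact sets $\mathbb S_k$, up to an arbitrarily small mass. So $P_\zeta$ is a law on configurations, and cardinalities, signs and distances converge in law. This proves (b).

For the mean in (c), use the reference model $\sigma_*$, which has the same limit. By (S3), $\mathbb Q_{\sigma_*}[\mathcal N;\mathcal N>k]=\mathbb M(\mathcal N>k)$, so $\mathcal N$ is uniformly integrable by (S12). Its mean is the total mass of $\mathbb M$. For $\tau=0$ and $s=2\zeta$, this tends to $M(\zeta)$ by Corollary 5.

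For the second moment take $\tau=0$, $s=2\zeta$ and $\sigma=\delta_1$, so that $\hat u\asymp\sqrt Nd$ for $d\le1$. Apply Fatou's lemma to the number of ordered pairs at rescaled distance less than $r$, and then let $r\to\infty$. Integrating (S11) gives
$$
\mathbb E\,\mathfrak N_\zeta(\mathfrak N_\zeta-1)\le C\langle\zeta\rangle^Ce^{2\zeta_+^2}.
$$
Since $M(\zeta)\asymp e^{\zeta_+^2}$, this proves (c). ∎

**Proof of Corollary 2.** By Theorem 1(c) and Hölder's inequality, for $0<n\le2$,
$$
C^{-1}\langle\zeta\rangle^{-C}e^{n\zeta_+^2}\le\mathbb E\,\mathfrak N_\zeta^n\le C\langle\zeta\rangle^Ce^{n\zeta_+^2}.
$$
Average over (4). The $n$-th moment of $\mathcal N_\infty$ is finite when $2n\tau<1+\tau$ and infinite when $2n\tau>1+\tau$. In the finite case, the Gaussian integral gives (6). The case $n=2$ gives the statement on the variance.

If $\tau\ge1/3$, then $(1+\tau)/2\tau\le2$, so all moments of smaller order are finite. Markov's inequality gives the upper bound on the tail.

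For the lower bound, the Paley–Zygmund inequality gives $\mathbb P(\mathfrak N_\zeta\ge M(\zeta)/2)\ge c\langle\zeta\rangle^{-C}$. For large $k$ we have $M(\zeta)>2k$ on the interval $[\sqrt{\ln k}+1,\sqrt{\ln k}+2]$. Under $\mathcal L_{\tau,s}$ this interval has probability $k^{-(1+\tau)/2\tau+o(1)}$. ∎

## References

[1] R. M. May, Will a large complex system be stable? *Nature* 238 (1972) 413.

[2] Y. V. Fyodorov, B. A. Khoruzhenko, Nonlinear analogue of the May–Wigner instability transition. *PNAS* 113 (2016) 6827.

[3] Y. V. Fyodorov, Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices. *Phys. Rev. Lett.* 92 (2004) 240601.

[4] Y. V. Fyodorov, C. Nadal, Critical behavior of the number of minima of a random landscape at the glass transition point and the Tracy–Widom distribution. *Phys. Rev. Lett.* 109 (2012) 167203.

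[5] Y. V. Fyodorov, P. Le Doussal, Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.* 154 (2014) 466.

[6] D. Belius, J. Černý, S. Nakajima, M. A. Schmidt, Triviality of the geometry of mixed p-spin spherical Hamiltonians with external field. *J. Stat. Phys.* 186 (2022) 12.

[7] B. Lacroix-A-Chez-Toine, P. Le Doussal, V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems. arXiv:2611.08324.

[8] P. J. Forrester, T. Nagao, Skew orthogonal polynomials and the partly symmetric real Ginibre ensemble. *J. Phys. A* 41 (2008) 375003.

[9] G. Ben Arous, Y. V. Fyodorov, B. A. Khoruzhenko, Counting equilibria of large complex systems by instability index. *PNAS* 118 (2021) e2023719118.

[10] E. Subag, The complexity of spherical p-spin models: a second moment approach. *Ann. Probab.* 45 (2017) 3385.

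[11] P. Kivimae, Concentration of equilibria and relative instability in disordered non-relaxational dynamics. arXiv:2212.11452.

[12] G. Akemann, M. J. Phillips, H.-J. Sommers, Characteristic polynomials in real Ginibre ensembles. *J. Phys. A* 42 (2009) 012001.

[13] P. Kivimae, Moments of characteristic polynomials of non-symmetric random matrices. arXiv:2410.07478.

[14] G. Cipolloni, L. Erdős, D. Schröder, Optimal lower bound on the least singular value of the shifted Ginibre ensemble, arXiv:1908.01653; Density of small singular values of the shifted real Ginibre ensemble, arXiv:2105.13720.

[15] Y. V. Fyodorov, W. Tarnowski, Condition numbers for real eigenvalues in the real elliptic Gaussian ensemble. arXiv:1910.09204.

[16] G. Olshanski, A. Vershik, Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. *Amer. Math. Soc. Transl. Ser. 2*, 175 (1996) 137.

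[17] J.-M. Azaïs, M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009, Chapter 6.

[18] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001) 233.
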